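# How Much Label Dependence Can a Node-Wise Decoder Draw from a Gaussian Prior?

Claude

*Autonomous unpublished manuscript*

## Abstract

A node-wise decoder reads one row of a latent matrix at each node. Its per-node predictions ignore the prior's cross-node correlation, but the joint law of its labels does not. We study Gaussian priors with $d$ independent channels and row correlation matrix $R$, and $C$-class labels that are independent given the latent. Up to absolute constants, the largest total correlation of the labels is

$$\sum_i \min\big\{d\,(r_i-1-\log r_i),\ (\sqrt{r_i}-1)^2\log C\big\},$$

where $r_i$ are the eigenvalues of $R$. This holds for every $R$, $d$, $C$, and number of nodes. For $d\ge1.26\log C$, the maximum lies between $\frac12-o(1)$ and $1$ times $\|R^{1/2}-I\|_F^2\log C$ as $C\to\infty$. Both constants are optimal, and linear heads attain the lower one. The dimension-free bound comes from an information inequality whose coefficients are success probabilities in quantum state discrimination. For the rank-64 prior of a recent study of graph uncertainty, the reported spectra imply that no node-wise decoder creates more than 0.17 nats of dependence among all 2,708 labels of Cora.

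## 1 Introduction

A graph-structured latent prior is meant to make predictions at different nodes depend on one another. Anonymous (2027) studies such priors behind node-wise decoders and proves two limits. Priors with equal row marginals give equal per-node laws, and a rank-$k$ spectral prior with damping at most $\rho$ moves those laws by $O(\sqrt{d/(1-\rho)}\,k/n)$ in average total variation. Its experiments find very little dependence between predictions, even under an objective that rewards dependence.

However, both limits concern one node at a time, and Remark C.2 of that paper leaves the joint law outside their scope. The experiments also leave open whether the dependence is unavailable or merely unlearned. A decoder can be arbitrarily nonlinear, and the dependence among the latent rows grows without bound with the width $d$. A wide latent and a well-chosen decoder might therefore recover much more than training does.

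We determine how much any such decoder can recover. Our measure is the total correlation of the labels. It equals their divergence from the labels that the same decoder produces on independent rows with the same marginals, which is the exact marginal-matching control of that paper. The upper bounds hold for all weights, so they cover every training objective.

We make three contributions. We find the largest total correlation up to absolute constants, for every Gaussian row correlation, width, and number of classes (Theorem 3.1). For wide latents and many classes we narrow the gap to a factor of two, with optimal constants at both ends (Theorem 3.2). We also characterise all weighted lower bounds on the labels' joint information about the latent in terms of per-node information, when labels may share randomness (Theorem 3.3). Section 4 applies these results to low-rank and full-rank graph priors.

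## 2 Related Work

**Dependence Between Compressed Sources.** For two nodes our problem is the Gaussian case of testing against independence with two-sided compression (Han, 1987). It is also studied as pattern recognition (Westover & O'Sullivan, 2008), biclustering (Pichler et al., 2016), and the double-sided information bottleneck (Dikshtein et al., 2022). Drach et al. (2026) study quantised maximal correlation. Our linear heads are a random code of Han's type. Theorem 3.3 uses the same relaxation as the outer bound of Westover & O'Sullivan, and we claim no novelty for its two-node case. Our subject is uniformity in the number of nodes and in the spectrum.

**Gaussian Entropy Inequalities.** Three standard tools bound total correlation. One is data processing. Another is the Gaussian Brascamp–Lieb inequality (Carlen & Cordero-Erausquin, 2009; Chen et al., 2015). The third combines the chain rule with Gaussian strong data processing (Erkip & Cover, 1998). Each loses an unbounded factor on some prior (Section 3.3), and we know of no earlier bound with the right order for all $R$, $d$, and $C$.

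**Borrowed Techniques.** We adapt the semigroup proof of the Brascamp–Lieb inequality. Like the source-coding converses of Wang et al. (2010) and Ekrem & Ulukus (2014), we keep matrices rather than traces. The resulting semidefinite program is that of quantum state discrimination (Yuen et al., 1975), and our explicit solution is the square-root measurement (Hausladen & Wootters, 1994). Letting a linear Hermite term dominate the others goes back to Rietz (1974) and Alon & Naor (2006). The distance $\|R^{1/2}-I\|_F$ is a Bures–Wasserstein distance, which Mordant & Segers (2022) use to measure dependence.

## 3 What a Node-Wise Decoder Can Extract

### 3.1 Decoders and Total Correlation

Let $N\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,\Sigma)$ columns, with $\sigma_v^2=\Sigma_{vv}>0$. Let $Z$ be the matrix with rows $Z_v=N_v/\sigma_v$. Its columns have the correlation matrix $R$ as covariance. The eigenvalues $r_1,\dots,r_n$ of $R$ are nonnegative and sum to $n$, and $R$ may be singular.

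A *node-wise decoder* is a family of measurable maps $p_v$ from $\mathbb R^d$ to distributions on $C\ge2$ classes. Given $N$, the labels $Y_v\sim p_v(Z_v)$ are independent. The maps may depend arbitrarily on the graph, the features, and the node. Logarithms are natural. Write

$$J_v=I(Y_v;N)\le\log C,$$

which is the mutual-information uncertainty score at $v$. Conditional independence gives

$$\mathrm{TC}(Y):=D_{\rm KL}\Big(P_Y\,\Big\|\,\bigotimes_vP_{Y_v}\Big)=\sum_vJ_v-I(Y;N).\tag{1}$$

The *dependence capacity* $\mathrm{Dep}_{d,C}(R)$ is the supremum of $\mathrm{TC}(Y)$ over node-wise decoders. We use

$$\varphi(r)=r-1-\log r,\qquad b(r)=(\sqrt r-1)^2,\qquad W=\sum_ib(r_i)=\|R^{1/2}-I\|_F^2,$$

with $\varphi(0)=\infty$.

### 3.2 The Dependence Capacity

**Theorem 3.1** (Capacity of every Gaussian prior)**.** *For all $n,d\ge1$, $C\ge2$, and every correlation matrix $R$,*

$$\frac{\Phi}{6000}\le\mathrm{Dep}_{d,C}(R)\le2\Phi,\qquad\Phi:=\sum_{i=1}^n\min\{d\,\varphi(r_i),\ b(r_i)\log C\}.$$

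*The lower bound is attained by applying one scalar quantiser to some or all of the channels at every node.*

Each eigenvalue is thus limited either by the latent width or by the label alphabet. Since $\varphi\ge b$, every $d\ge\log C$ gives $\Phi=W\log C$, and further width gains at most a constant factor. We have not optimised the constant 6000. For wide latents and many classes the constants can be made sharp.

**Theorem 3.2** (Sharp constants for wide latents)**.** *For all $n$, $d$, $C$, and $R$,*

$$\mathrm{Dep}_{d,C}(R)\le W\log C.$$

*There is a sequence $\omega_C\to0$, depending only on $C$, such that for $d\ge1.26\log C$ some linear heads $Y_v=\arg\max_c\langle\theta_{v,c},Z_v\rangle$ satisfy*

$$\mathrm{TC}(Y)\ge\big(\tfrac12-\omega_C\big)\,W\log C.$$

*As constants valid for all $n$, $R$, $d\ge1.26\log C$, and large $C$, neither $1$ nor $\frac12$ can be improved, even for general node-wise decoders.*

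### 3.3 An Information Inequality with Optimal Coefficients

By Eq. (1), bounding dependence from above means bounding $I(Y;N)$ from below. Call a finite-valued vector $Y$ *marginally node-wise* if the conditional law of each $Y_v$ given $N$ depends only on $Z_v$. This wider class allows shared randomness, such as a common dropout mask.

**Theorem 3.3** (Joint against per-node information)**.** *Let $\psi_1,\dots,\psi_n\in\mathbb R^n$ have Gram matrix $R$, and let $c_v\ge0$. The inequality*

$$I(Y;N)\ge\sum_vc_vJ_v\tag{2}$$

*holds for every $d$ and every marginally node-wise $Y$ if and only if there are matrices $M_v\succeq0$ with $\sum_vM_v\preceq I$ and $c_v\le\psi_v^\top M_v\psi_v$ for all $v$.*

The number $\psi_v^\top M_v\psi_v$ is the probability that the measurement $(M_v)$ correctly identifies the pure state $\psi_v$.

To apply the theorem, let $T=\Sigma^{1/2}$, let $e_v$ be the coordinate vectors, and take $\psi_v=Te_v/\sigma_v$ and $M_v=e_ve_v^\top$. Then $1-\psi_v^\top M_v\psi_v$ is the squared distance from $e_v$ to the line through $Te_v$. By Eq. (1), every node-wise decoder satisfies

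$$\mathrm{TC}(Y)\le\sum_vJ_v\,\min_{t\in\mathbb R}\|e_v-t\,Te_v\|^2.\tag{3}$$

Dependence between labels therefore requires per-node stochastic uncertainty. Applying Eq. (3) to $Z$, with $T=R^{1/2}$ and $t=1$, gives the upper bound $W\log C$.

**Comparison with Earlier Bounds.** Data processing gives $\frac d2\sum_i\varphi(r_i)$, which diverges with $d$. The other two tools are special measurements in Theorem 3.3.

The Brascamp–Lieb inequality is the choice $M_v=c_v\psi_v\psi_v^\top$. For two nodes with correlation $r$ it gives at best $\frac{2|r|}{1+|r|}\log C$, whereas $W\sim r^2/2$ as $r\to0$.

The chain rule is the measurement in a Gram–Schmidt basis, and it has the right order when $R$ is well conditioned. For independent rows conditioned to sum to zero, however, it gives the factor $\sum_{j<n}\frac{j}{(n-1)(n-j)}\ge\log n-1$ in front of $\log C$, whereas $W\le2$.

## 4 What Spectral Priors Can Supply

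Let $\tilde L$ be the normalised Laplacian and let $\beta>0$. The rank-$k$ prior of Anonymous (2027) is

$$\Sigma^{1/2}=I+U_k\,\mathrm{diag}(\delta)\,U_k^\top,\qquad\delta_i=(1+\beta\lambda_i)^{-1/2}-1,$$

where $U_k=(u_{vi})$ holds orthonormal eigenvectors for the $k$ smallest positive eigenvalues $\lambda_i$. Put $w_i=\beta\lambda_i/(1+\beta\lambda_i)$ and $m_*=\max_v\sum_iu_{vi}^2$.

**Corollary 4.1** (Joint rank bottleneck)**.** *Under the rank-$k$ prior, every node-wise decoder of any width satisfies*

$$\mathrm{TC}(Y)\le\sum_vJ_v\sum_i\delta_i^2u_{vi}^2\le\log C\sum_i\delta_i^2\le k\log C.$$

*For every $k$ and $C$, some connected graph and decoder attain $k\log C$ in the limit $\beta\to\infty$. On every graph, if $d\ge\lfloor\log_2C\rfloor$, some decoder has*

$$\mathrm{TC}(Y)\ge\frac{(1-m_*)^2}{600}\,\lfloor\log_2C\rfloor\sum_i\delta_i^2.$$

The upper bound covers all $n$ labels together. It contains neither $d$ nor a factor that diverges as the damping approaches one, and it is quadratic in weak damping.

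**Corollary 4.2** (Degree bottleneck at full rank)**.** *On a simple graph without isolated nodes, under $\Sigma=(I+\beta\tilde L)^{-1}$, every node-wise decoder satisfies*

$$\mathrm{TC}(Y)\le\big(\sqrt{1+\beta}-1\big)^2\sum_vJ_v\sum_{u\sim v}\frac1{\deg u\,\deg v}.$$

On a $\Delta$-regular graph with fixed $\beta$, the dependence per node is therefore $O(\log C/\Delta)$ even at full rank.

**Benchmark Values.** Table 1 evaluates Corollary 4.1 from the figures in Table 10 and Appendix F of Anonymous (2027). The calculation is in Appendix C, and we ran no experiments.

*Table 1: Upper bounds in nats on the total correlation of all labels, at $k=64$ and $\beta=1$, for any width and any node-wise decoder.*

| Cora | CiteSeer | PubMed | CS | Physics | Photo | Computers | WikiCS |
|---|---|---|---|---|---|---|---|
| 0.17 | 0.08 | 0.07 | 0.24 | 0.14 | 1.15 | 1.28 | 1.71 |

**Scope of the Bounds.** Total correlation is the expected joint log-score advantage over the independent control when labels follow the model. By Pinsker's inequality, it also limits the change in the mean of any $[0,1]$-valued statistic of the whole label vector to $\sqrt{\mathrm{TC}/2}$. It does not bound the log score on an arbitrary label vector, and it does not compare two separately trained networks. If the decoder carries shared randomness independent of $N$, the bounds on $\mathrm{TC}$ hold conditionally on that randomness.

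## 5 Conclusion

Up to absolute constants, the spectrum of a Gaussian prior determines how much dependence a node-wise decoder can pass to its labels. Scalar quantisers achieve this order, and for wide latents and many classes linear heads achieve asymptotically half of the optimum or more. For the rank-64 priors above, no choice of weights yields more than two nats across an entire graph. We have not determined the exact capacity of a general prior, and our results do not cover decoders that mix latent rows.

# Appendix

Throughout, $L=\log C$. The identity

$$\frac{\varphi(r)}{b(r)}=1+2\int_0^1\frac{t\,dt}{1+t(\sqrt r-1)}$$

shows that $\varphi/b$ is decreasing and at least one. It is at most $3$ for $r\ge\frac14$, and evaluation at $\frac1{16}$ shows that it is at most $4$ for $r\ge\frac1{16}$.

## A Upper Bounds

### A.1 Proof of Theorem 3.3

*A matrix-valued information.* Realise the rows as $Z_v=\psi_v^\top\varepsilon$ for a standard Gaussian $\varepsilon\in\mathbb R^{n\times d}$, and draw $Y$ given $N$. Let

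$$P_th(x)=\mathbb E\,h\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\varepsilon\big)$$

be the Ornstein–Uhlenbeck semigroup. For a measurable $h$ with values in $[0,1]$ and $\mathbb Eh>0$, de Bruijn's identity (Bakry et al., 2014, Chapter 5) states that

$$\mathbb E[h\log h]-\mathbb Eh\,\log\mathbb Eh=\int_0^\infty\mathbb E\,\frac{\|\nabla P_th\|_F^2}{P_th}\,dt.$$

For $U=Y$ or $U=Y_v$, put $h_u(x)=\mathbb P(U=u\mid\varepsilon=x)$, omitting values of probability zero. Regard gradients as $n\times d$ matrices and define

$$K(U)=\int_0^\infty\sum_u\mathbb E\,\frac{(\nabla P_th_u)(\nabla P_th_u)^\top}{P_th_u}\,dt\ \succeq0.$$

Summing de Bruijn's identity over $u$ gives $\operatorname{tr}K(U)=I(U;\varepsilon)=I(U;N)<\infty$.

*Monotonicity.* For matrices $A_j$ and positive numbers $a_j$, Cauchy–Schwarz gives

$$\frac{(\sum_jA_j)(\sum_jA_j)^\top}{\sum_ja_j}\preceq\sum_j\frac{A_jA_j^\top}{a_j}.$$

Each function $h_u$ for $Y_v$ is a sum of those for $Y$, and $\nabla P_t$ is linear. Hence $K(Y_v)\preceq K(Y)$.

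*Sufficiency.* The functions $h_u$ for $Y_v$ depend only on $\psi_v^\top x$, and $P_t$ preserves this property. Every column of their gradients is therefore parallel to $\psi_v$, so $K(Y_v)=J_v\psi_v\psi_v^\top$. It follows that

$$I(Y;N)=\operatorname{tr}K(Y)\ge\sum_v\operatorname{tr}\big(M_vK(Y)\big)\ge\sum_v\operatorname{tr}\big(M_vK(Y_v)\big)=\sum_vJ_v\,\psi_v^\top M_v\psi_v.$$

*Necessity.* The real vectors $c$ that admit such matrices form a closed, convex, downward-closed set. If $c$ lies outside it, separation gives $\pi\in[0,\infty)^n$ with

$$\sum_v\pi_vc_v>\max_M\sum_v\pi_v\psi_v^\top M_v\psi_v=\min\{\operatorname{tr}K:\ K\succeq\pi_v\psi_v\psi_v^\top\ \text{for all }v\}.$$

The equality is semidefinite duality, which applies because both programs are strictly feasible. Choose a feasible $K\succ0$ with $\operatorname{tr}K<\sum_v\pi_vc_v$. The vectors $f_v=\sqrt{\pi_v}K^{-1/2}\psi_v$ have norm at most one.

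Take $d=1$, $\tau>0$, and independent standard Gaussian vectors $\xi,\xi'$. Set

$$V=\sqrt\tau K^{1/2}\varepsilon+\xi,\qquad X_v=f_v^\top V+\sqrt{1-\|f_v\|^2}\,\xi'_v.$$

Then $X_v$ equals $\sqrt{\tau\pi_v}Z_v$ plus unit Gaussian noise independent of $\varepsilon$. Any finite quantisations $Y_v$ of the $X_v$ are marginally node-wise, and

$$I(Y;N)\le I(V;\varepsilon)=\tfrac12\log\det(I+\tau K)\le\tfrac\tau2\operatorname{tr}K.$$

As the quantisations are refined, $J_v\to\frac12\log(1+\tau\pi_v)$. Eq. (2) therefore fails for small $\tau$ and fine quantisations. □

### A.2 Narrow Latents

**Lemma A.1** (Splitting the spectrum)**.** *If $S\subsetneq\{1,\dots,n\}$ contains every $i$ with $r_i=0$, then*

$$\mathrm{Dep}_{d,C}(R)\le\sum_{i\in S}\Big(L+\frac{d\,r_i}2\Big)+\frac d2\sum_{i\notin S}\varphi(r_i).$$

*Proof.* We use Proposition 3.3 of Carlen & Cordero-Erausquin (2009). If unit vectors $f_v$ and weights $c_v\ge0$ satisfy $\sum_vc_vf_vf_v^\top=I$ on a Euclidean space, then the differential entropy, when finite, obeys $h(X)\le\sum_vc_vh(f_v^\top X)$. The same holds when $X$ has $d$ columns, by the chain rule over columns and because conditioning reduces entropy.

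Let $\Pi$ project onto the eigenvectors of $R$ indexed outside $S$, and put $c_v=\Pi_{vv}\in[0,1]$. Then $\sum_v(1-c_v)=|S|$. The vectors $f_v=\Pi e_v/\sqrt{c_v}$, for $c_v>0$, satisfy the hypothesis on the range of $\Pi$.

The matrix $G=(I-\Pi)Z$ is independent of $\Pi Z$, and $f_v^\top\Pi Z=(Z_v-G_v)/\sqrt{c_v}$. Apply the inequality conditionally on $(Y,G)$ and use

$$h(Z_v\mid Y,G)\le h(Z_v\mid Y_v)=\tfrac d2\log(2\pi e)-J_v.$$

This gives

$$h(\Pi Z\mid Y,G)\le\sum_vc_v\Big(\frac d2\log\frac{2\pi e}{c_v}-J_v\Big).$$

We also have $h(\Pi Z\mid G)=\frac d2\sum_{i\notin S}\log(2\pi e\,r_i)$ and $I(Y;N)\ge I(Y;\Pi Z\mid G)$. Eq. (1) then yields

$$\mathrm{TC}(Y)\le\sum_v(1-c_v)J_v+\frac d2\Big(-\sum_vc_v\log c_v-\sum_{i\notin S}\log r_i\Big).$$

The first sum is at most $|S|L$. Since $-c\log c\le1-c$, the bracket is at most $|S|-\sum_{i\notin S}\log r_i$. Because $\sum_ir_i=n$, this equals $\sum_{i\notin S}\varphi(r_i)+\sum_{i\in S}r_i$. □

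*Proof of the upper bound in Theorem 3.1.* If $d\ge L$, then $\Phi=WL$ and Eq. (3) suffices. Otherwise apply Lemma A.1 with

$$S=\{i:\ r_i<\tfrac1{16},\ d\varphi(r_i)>Lb(r_i)\}.$$

For $i\in S$ we have $L+dr_i/2\le\frac{33}{32}L\le2Lb(r_i)$. For $i\notin S$, either $d\varphi(r_i)$ is the smaller term in $\Phi$, or $r_i\ge\frac1{16}$ and $\frac d2\varphi(r_i)\le2db(r_i)\le2Lb(r_i)$. Each index thus contributes at most twice its term in $\Phi$. □

## B Lower Bounds

Put $E=R-I$, with eigenvalues $s_i=r_i-1$ and orthonormal eigenvectors $q_i$. Write $\bar s_i=\min(|s_i|,1)$ and $Q=\sum_i\bar s_i|s_i|$. The ratio $\bar s_i|s_i|/b(r_i)$ equals $(\sqrt{r_i}+1)^2$ for $r_i\le2$ and $(\sqrt{r_i}+1)/(\sqrt{r_i}-1)$ for $r_i\ge2$, so

$$W\le Q\le6W.$$

### B.1 A Quadratic Test

**Lemma B.1** (Gaussian outputs)**.** *Apply one Markov kernel independently to each $Z_v$, producing $X_v\sim\mathcal N(0,I_d)$. Let $g_m$ be the degree-$m$ Hermite component of $g(z)=\mathbb E[X_v\mid Z_v=z]$, and let $\alpha_m=\mathbb E\|g_m\|^2/d$. There are doubly stochastic matrices $D^{(m)}$, with $D^{(1)}=I$, such that for all $x_1,\dots,x_n<1$,*

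$$\mathrm{TC}(X)\ge\frac d2\sum_i\big[\log(1-x_i)+x_iy_i\big],\qquad y_i:=1+\sum_{m\ge1}\alpha_m(D^{(m)}s)_i\ge0.\tag{4}$$

*If $|x_i|\le\kappa\bar s_i$ for all $i$, then for every $m$,*

$$\Big|\sum_ix_i(D^{(m)}s)_i\Big|\le\kappa Q.\tag{5}$$

*Proof.* Let $R'=\mathbb E[XX^\top]/d$. Mehler's formula gives $R'=I+\sum_{m\ge1}\alpha_mE^{\circ m}$, where $\circ$ denotes entrywise products and powers. Since $E$ has zero diagonal, $E^{\circ m}=E\circ R^{\circ(m-1)}$, with $R^{\circ0}$ the all-ones matrix. Hence

$$q_i^\top E^{\circ m}q_i=\sum_jD^{(m)}_{ij}s_j,\qquad D^{(m)}_{ij}:=(q_i\circ q_j)^\top R^{\circ(m-1)}(q_i\circ q_j).$$

The matrix $D^{(m)}$ is symmetric, and it is entrywise nonnegative by the Schur product theorem. Its rows sum to one because $\sum_jq_jq_j^\top=I$ and $R$ has unit diagonal. Also $D^{(1)}=I$ and $y_i=q_i^\top R'q_i\ge0$.

The product of the marginals of $X$ is standard Gaussian. Apply the Donsker–Varadhan inequality to the function $\frac12\operatorname{tr}(X^\top GX)$, with $G=\sum_ix_iq_iq_i^\top\prec I$. This gives

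$$\mathrm{TC}(X)\ge\tfrac d2\big[\operatorname{tr}(GR')+\log\det(I-G)\big],$$

which is Eq. (4). Eq. (5) follows from Birkhoff's theorem and the rearrangement inequality, since $\bar s_i$ is nondecreasing in $|s_i|$. □

### B.2 Scalar Quantisers

Take $d=1$ and let $Y_v$ be the cell of a fixed partition that contains $Z_v$. Draw $X_v$ afresh from the standard normal law restricted to that cell. Then $X_v$ is standard normal, and $\mathrm{TC}(Y)\ge\mathrm{TC}(X)$ by data processing. Here $g$ is the cell mean. With $\eta=\mathbb E(Z_v-g(Z_v))^2$, we have

$$\sum_m\alpha_m=1-\eta,\qquad\alpha_1=(1-\eta)^2.$$

**Lemma B.2** (Coarse and fine cells)**.** *The two-cell partition at zero gives $\mathrm{TC}(Y)\ge W/150$. For every $\ell\ge16$, some partition with $\ell$ cells gives*

$$\mathrm{TC}(Y)\ge\frac{\Lambda-18W}2,\qquad\Lambda:=\sum_{i:\,r_i\le1/4}\log\min\{1/r_i,\ell\}.$$

*Proof. Two cells.* Here $1-\eta=2/\pi$, so $\alpha_1-\sum_{m\ge2}\alpha_m=8/\pi^2-2/\pi>0.1739$. Take $x_i=0.15\,\bar s_i\operatorname{sign}(s_i)$. The logarithmic series gives $\log(1-x_i)+x_i\ge-\bar s_i^2\varphi(0.85)$, and $\varphi(0.85)<0.01252$. Since $\sum_i\bar s_i^2\le Q$, Eqs. (4) and (5) yield

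$$2\,\mathrm{TC}(Y)\ge(0.15\cdot0.1739-0.01252)\,Q\ge W/75.$$

*Many cells.* Round to the nearest of $\ell$ equally spaced points spanning $[-t,t]$, where $t^2=2\log(2\ell)$. The cell mean does at least as well as the rounded point, so for $\ell\ge16$,

$$\eta\le\frac{t^2}{(\ell-1)^2}+\mathbb E(|Z_v|-t)_+^2\le\frac{2\log(2\ell)}{(\ell-1)^2}+e^{-t^2/2}\le\frac1\ell.$$

Let $S=\{i:r_i\le\frac14\}$, so that $|S|\le4W$. On $S$ put $A_i=\min\{1/r_i,\ell\}$ and $x_i=1-A_i$, and put $x_i=0$ elsewhere. Eq. (4) and $y_i\ge0$ give

$$2\,\mathrm{TC}(Y)\ge\Lambda-\sum_{i\in S}A_iy_i,\qquad y_i=\eta+\alpha_1r_i+\sum_{m\ge2}\alpha_m(D^{(m)}r)_i.$$

We have $A_i\eta\le1$, $A_i\alpha_1r_i\le1$, and $\ell\sum_{m\ge2}\alpha_m=\ell\eta(1-\eta)\le1$. Since $r\le2+2b(r)$, double stochasticity gives $\sum_{i\in S}(D^{(m)}r)_i\le2|S|+2W$. Hence $\sum_{i\in S}A_iy_i\le4|S|+2W\le18W$. □

*Proof of the lower bound in Theorem 3.1.* Total correlation adds over independent channels. Write $\mathrm{Dep}=\mathrm{Dep}_{d,C}(R)$.

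If $C<16^d$, use two cells on $j=\min\{d,\lfloor\log_2C\rfloor\}$ channels. Then $L\le3j$, so

$$\mathrm{Dep}\ge jW/150\ge LW/450\ge\Phi/450.$$

If $C\ge16^d$, put $\ell=\lfloor C^{1/d}\rfloor$, so that $L\le2d\log\ell$. For $r_i\le\frac14$ we have $\varphi(r_i)\le\log(1/r_i)$ and $b(r_i)\le1$. For the other indices, $\varphi(r_i)\le3b(r_i)$. Hence $\Phi\le2d\Lambda+3dW$.

Let $\Gamma$ be the larger total correlation given by the two quantisers when each is used on all channels. Lemma B.2 gives $dW\le150\Gamma$ and $2d\Lambda\le4\Gamma+36dW$. Therefore $\Phi\le(4+39\cdot150)\,\Gamma\le6000\,\Gamma$, and $\Gamma\le\mathrm{Dep}$. □

### B.3 Linear Heads

**Lemma B.3** (Random heads)**.** *Fix $a\in(0,1)$ and let $d=\lfloor2L/\log\frac1{1-a}\rfloor$. As $C\to\infty$, some linear heads satisfy*

$$\mathrm{TC}(Y)\ge\frac d2\Big[\sum_i\varphi(1+as_i)-o(1)\,W\Big],$$

*where the $o(1)$ depends only on $a$ and $C$.*

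*Proof.* Draw all $\theta_{v,c}$ independently and uniformly from the unit sphere of $\mathbb R^d$. Put $X_v=\chi_v\theta_{v,Y_v}$, where the $\chi_v$ are independent chi variables with $d$ degrees of freedom. Rotation invariance makes $X_v$ standard Gaussian.

The heads $\theta_v=(\theta_{v,c})_c$ are independent across nodes, and the conditional law of $Y_v$ given all heads depends only on $\theta_v$. Thus

$$\mathbb E_\theta\,\mathrm{TC}(Y\mid\theta)=\mathrm{TC}\big((\theta_v,Y_v)_v\big)\ge\mathrm{TC}(X),$$

and it suffices to bound $\mathrm{TC}(X)$.

Let $\mu=\mathbb E\max_c\langle\theta_{v,c},e_1\rangle$ and $\gamma=(\mathbb E\chi_v)^2/d$. By symmetry, $g(z)=\mu\,\mathbb E\chi_v\,z/\|z\|$. Hence $\sum_m\alpha_m=\mu^2\gamma$ and $\alpha_1=\mu^2\gamma^2$.

A spherical cap at fixed height $t\in(0,1)$ has measure $(1-t^2)^{d/2+o(d)}$, and $C=(1-a)^{-d/2+o(d)}$. The maximum defining $\mu$ therefore tends to $\sqrt a$ in probability, so $\mu^2\to a$. Since $\gamma\to1$, we obtain $|\alpha_1-a|+\sum_{m\ge2}\alpha_m\to0$.

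Take $x_i=as_i/(1+as_i)$, which satisfies $x_i<1$ and $|x_i|\le\bar s_i/(1-a)$. With $y_i$ replaced by $1+as_i$, the summand of Eq. (4) equals $\varphi(1+as_i)$. By Eq. (5), this replacement changes the sum by at most $o(1)\,Q$, and $Q\le6W$. □

*Proof of Theorem 3.2.* The upper bound follows from Eq. (3).

*Lower bound.* Let $a=0.7968\ldots$ solve $\log\frac1{1-a}=2a$. Lemma B.3 then uses $\lfloor L/a\rfloor\le1.26L$ channels, and the heads ignore any others. For $r=t^2$ with $t\ge0$,

$$\varphi(1-a+ar)-a\,b(r)=2a(t-1)-\log(1-a+at^2).$$

The right side vanishes at $t=0$ and $t=1$, and its derivative has the sign of $(t-1)(at-1+a)$. It therefore rises, falls to zero at $t=1$, and rises again, so it is nonnegative. Hence

$$\mathrm{TC}(Y)\ge\tfrac12\lfloor L/a\rfloor\,(a-o(1))\,W=\big(\tfrac12-o(1)\big)WL,$$

uniformly in $n$ and $R$.

*Optimality of $\frac12$.* If all rows coincide, then $W=2n-2\sqrt n$. Every label vector has $\mathrm{TC}(Y)\le(n-1)L$. The ratio $\mathrm{Dep}/(WL)$ is thus at most $\frac12+\frac1{2\sqrt n}$.

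*Optimality of $1$.* Take $R=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $\rho\in(0,1)$. As $n\to\infty$,

$$W/n\to2\big(1-\sqrt{1-\rho}\big),\qquad\varphi\big(1+a(n-1)\rho\big)/n\to a\rho.$$

Apply Lemma B.3 with a small $a$, letting $C\to\infty$ and then $n\to\infty$. The ratio $\mathrm{Dep}/(WL)$ is asymptotically at least

$$\frac{a}{\log\frac1{1-a}}\cdot\frac{1+\sqrt{1-\rho}}2,$$

which tends to one as $a,\rho\to0$. □

## C Graph Priors

*Proof of Corollary 4.1.* The upper bounds follow from Eq. (3) with $t=1$, since $\|e_v-Te_v\|^2=\sum_i\delta_i^2u_{vi}^2$.

*Tightness.* Delete $k$ disjoint edges from the complete graph on $n\ge2k+1$ nodes. The result is complete multipartite with $n-k$ parts. Its adjacency matrix has one positive eigenvalue and a $k$-dimensional kernel, spanned by the vectors $e_u-e_v$ of the deleted pairs. By Sylvester's law of inertia, the $k$ smallest positive eigenvalues of $\tilde L$ equal one, with this eigenspace, and the other positive eigenvalues exceed one.

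Each pair then has correlation $w_i/(2-w_i)$, which tends to one as $\beta\to\infty$, and distinct pairs are independent. Splitting one channel into $C$ equiprobable intervals gives $\mathrm{TC}(Y)\to k\log C$.

*Lower bound on every graph.* Let $F=U_k\mathrm{diag}(w)U_k^\top$, so that $\Sigma=I-F$. For $u\ne v$ we have $E_{uv}=-F_{uv}/(\sigma_u\sigma_v)$, with $\sigma_u,\sigma_v\le1$. Cauchy–Schwarz gives $F_{vv}^2\le m_*\sum_iw_i^2u_{vi}^2$. Let $E_-\succeq0$ be the negative part of $E$. Then

$$(1-m_*)\|F\|_F^2\le\sum_{u\ne v}F_{uv}^2\le-\operatorname{tr}(FE)\le\|F\|_F\|E_-\|_F.$$

Now $\|E_-\|_F^2=\sum_{r_i<1}(1-r_i)^2\le4W$, and $\|F\|_F^2=\sum_iw_i^2\ge\sum_i\delta_i^2$. Hence $W\ge\frac14(1-m_*)^2\sum_i\delta_i^2$. Apply the two-cell bound of Lemma B.2 on $\lfloor\log_2C\rfloor$ channels. □

*Proof of Corollary 4.2.* The function $f(\lambda)=\sqrt{(1+\beta)/(1+\beta\lambda)}-1$ is convex and decreasing on $[0,2]$, and $f(1)=0$. Therefore $|f(\lambda)|\le f(0)\,|1-\lambda|$. Taking $t=\sqrt{1+\beta}$ in Eq. (3) bounds the coefficient of $J_v$ by

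$$\|f(\tilde L)e_v\|^2\le f(0)^2\,\|(I-\tilde L)e_v\|^2=f(0)^2\sum_{u\sim v}\frac1{\deg u\,\deg v}.\qquad\square$$

**Computation of Table 1.** At $\beta=1$,

$$\frac{\delta_i^2}{w_i}=\frac{\sqrt{1+\lambda_i}-1}{\sqrt{1+\lambda_i}+1}.$$

Anonymous (2027) reports $\lambda_i<0.1$ on the five citation and co-authorship graphs and $\lambda_i<0.3$ on the other three. The ratio is therefore below $0.0239$ and $0.0655$, respectively. That paper also tabulates $1-B=n^{-1}\sum_iw_i$, which we increase by half a unit in its last digit to allow for rounding. On Cora, for example, $\mathrm{TC}(Y)\le2708\times0.001345\times0.0239\times\log7<0.17$.
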